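\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\por}{\operatorname{por}}
\newcommand{\spn}{\operatorname{span}}

\title[Sharp uniform stability of closedness]{Sharp uniform stability of closedness of convex sets under linear mappings}
\author{Claude}
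\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\subset\R^n$ be a closed convex set. Dinh and Pham proved that the linear mappings $T\colon\R^n\to\R^m$ for which $T(X)$ is not stably closed form a $\sigma$-porous set. We show that this set is uniformly porous, with a constant independent of $X$ and $n$: every ball of radius $R$ in the operator norm contains a ball of radius $cm^{-1/4}R$ all of whose members send $X$ to a closed set. Here $c>0$ is an absolute constant. The order $m^{-1/4}$ is optimal, even for cones. We also obtain versions of the result in Hilbert spaces.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

This paper is concerned with how robustly the linear image of a closed convex set can be made closed by perturbing the mapping. Closedness of linear images governs attainment and duality in convex optimization; see \cite{AT,LP,Pataki}.

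For a closed convex set $X\subset\R^n$, put
\begin{align*}
\cN(X)&:=\{T\in L(\R^n,\R^m) : T(X)\text{ is not closed}\},\\
\cE(X)&:=L(\R^n,\R^m)\setminus\mathrm{int}(\{T\in L(\R^n,\R^m) : T(X)\text{ is closed}\}).
\end{align*}
Thus $\cE(X)$ is the closure of $\cN(X)$. When $X$ is a cone, Borwein and Moors proved that $\cE(X)$ is nowhere dense \cite{BM1}, and then that it is $\sigma$-porous \cite{BM2}. Dinh and Pham \cite[Theorem~1.1]{DP} proved $\sigma$-porosity for every closed convex set. A counterpart for semi-algebraic sets is due to Dinh, Jelonek and Pham \cite{DJP}. These statements give no lower bound for the size of the neighborhood on which closedness persists.

Quantitative information of another kind comes from the theory of condition numbers. For a pointed closed convex cone with interior points, Amelunxen and B\"urgisser \cite[Theorem~1.2]{AB} showed that the $m$-dimensional subspaces within distance $s<n^{-3/2}$ of those touching the cone have probability at most $6\sqrt{m(n-m)}\,s$. This bound is uniform in the cone, but it depends on $n$. See also \cite{AL}.

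Our aim is to replace $\sigma$-porosity by porosity at every point and every scale, and to find the order of the best constant that works for all $X$ and all $n$. Balls of linear mappings are taken in the operator norm. The main results are as follows.

\begin{theorem}\label{Main}
There is an absolute constant $c>0$ with the following property. Let $X\subset\R^n$ be a closed convex set. Then every ball of radius $R$ in $L(\R^n,\R^m)$ contains an open ball of radius $c\,m^{-1/4}R$ such that $S(X)$ is closed for all its members $S$. In particular, $\cE(X)$ is porous, and its porosity at every point is at least $c\,m^{-1/4}$.
\end{theorem}

\begin{theorem}\label{Sharp}
Let $m\geqslant2$ and $n\geqslant m^{3/2}+1$. There is a closed convex cone $K\subset\R^n$ such that $0\in\cE(K)$ and the porosity of $\cE(K)$ at $0$ is at most $3m^{-1/4}$.
\end{theorem}

The proof of Theorem~\ref{Main} does not require the domain to be finite dimensional. For a subset $X$ of a real Hilbert space $H$, define $\cN(X)$ and $\cE(X)$ as above, using bounded linear mappings $H\to\R^m$. The remaining terms in the next statement are defined in Sections~\ref{Prelim} and~\ref{Cones}.

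\begin{theorem}\label{Hilbert}
Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$.
\begin{enumerate}[{\rm (i)}]
\item If $X$ is asymptotically conical (for example, if $X$ is a cone or $\dim H<\infty$), then $\cE(X)$ is uniformly $c\,m^{-1/4}$-porous.
\item In general, $\cN(X)$ is a countable union of uniformly $c\,m^{-1/4}$-porous sets.
\end{enumerate}
\end{theorem}

In (ii) one cannot replace $\cN(X)$ by $\cE(X)$; see Remark~\ref{Cube}.

The proof of Theorem~\ref{Main} has two steps. The first follows \cite{BM1,DP}: the image $S(X)$ is closed if $S$ is bounded below on the asymptotic cone of $X$, or if it maps this cone onto $\R^m$. The second step, which is the new one, shows that one of these two conditions holds with a margin of order $m^{-1/4}R$ somewhere in every ball of radius $R$. Assuming the contrary, we construct probability measures with small barycenters on the cone and on its polar. If these measures spread over many directions, a random subspace argument gives a contradiction. If they do not, the problem reduces to one of much smaller dimension, with the roles of the cone and its polar exchanged.

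Section~\ref{Prelim} fixes notation and collects auxiliary lemmas. The two steps are carried out in Sections~\ref{Cones} and~\ref{Blocking}. The three theorems are proved in Section~\ref{Proofs}.

\section{Preliminaries}\label{Prelim}

\subsection{Notation}
All Hilbert spaces are real. We write $L(U,V)$ for the space of bounded linear mappings with the operator norm, and call $G\in L(U,V)$ a \emph{contraction} if $\|G\|\leqslant1$. The sum $U\oplus V$ is orthogonal, and $U$ is identified with $U\oplus\{0\}$. The orthogonal projection onto a closed subspace $A$ is $\pi_A$, and $\Ball_r(x)$ is the open ball of radius $r$ about $x$. The $\ell_s$-norm is $\|\cdot\|_s$. The polar of a cone $K$ is $K^\circ:=\{f : \langle f,x\rangle\leqslant0\text{ for all }x\in K\}$. Probability and expectation are denoted by $\Pb$ and $\Ex$.

\subsection{Porous sets}
We use porosity in the sense of \cite{DP}; see also \cite{Zajicek}.

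\begin{definition}
Let $Y$ be a subset of a normed space. Let $\gamma(x,R,Y)$ be the supremum of the radii of the open balls contained in $\Ball_R(x)\setminus Y$, or $0$ if there are none. The \emph{porosity} of $Y$ at $x$ is
$$\por(x,Y):=\liminf_{R\to0^+}\gamma(x,R,Y)/R.$$
We call $Y$ \emph{porous} if its porosity is positive at each of its points, and \emph{$\sigma$-porous} if it is a countable union of porous sets. For $\rho>0$, we call $Y$ \emph{uniformly $\rho$-porous} if every ball $\Ball_R(x)$ contains an open ball of radius $\rho R$ disjoint from $Y$.
\end{definition}

Uniform $\rho$-porosity passes to subsets and to closures, and it implies that the porosity is at least $\rho$ everywhere.

\subsection{Graphs of contractions}
In this subsection $A$ and $B$ are Hilbert spaces and $1\leqslant d:=\dim B<\infty$.

\begin{lemma}\label{Linear}
Let $M\subset A\oplus B$ be a finite dimensional subspace. There are a subspace $A'\subset A\cap M$ of dimension $\max\{\dim M-d,0\}$ and a mapping $G_0\in L(A,B)$, with $\|G_0\|\leqslant\frac12$ and $G_0|_{A'}=0$, such that $J(u,w):=w-G_0u$ satisfies
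$$\|Jv\|\geqslant\tfrac12\dist(v,A')\quad\text{for all }v\in M.$$
\end{lemma}

\begin{proof}
Since $\dim(A\cap M)\geqslant\dim M-d$, we can choose $A'\subset A\cap M$ of the stated dimension. Its orthogonal complement $M_1$ in $M$ has dimension at most $d$. Take an orthonormal basis $(u_i,w_i)$ of $M_1$ which diagonalizes the quadratic form $(u,w)\mapsto\|w\|^2$. The $w_i$ are pairwise orthogonal, hence so are the $u_i$; moreover $u_i\perp A'$. Choose orthonormal vectors $b_i\in B$ with $w_i=\|w_i\|b_i$. Set $G_0u_i:=-\frac12\|u_i\|b_i$, and let $G_0$ vanish on the orthogonal complement of the $u_i$. Then $J$ vanishes on $A'$ and
$$J(u_i,w_i)=\big(\|w_i\|+\tfrac12\|u_i\|\big)b_i.$$
Each of these coefficients is at least $\frac12$.
\end{proof}

The next two lemmas adapt the method behind Kashin's theorem on Euclidean sections of the $\ell_1$-ball \cite{Kashin,Szarek}: a set with small covering numbers is avoided by a random subspace. Here the subspace must be the graph of a contraction.

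\begin{lemma}\label{Cover}
Let $h_1,\dots,h_D$ be vectors of norm at most $\delta$ in a Hilbert space, where $\delta>0$. Then the set
\begin{equation}\label{SetC}
\mathcal C:=\big\{w+(\langle h_i,z\rangle)_{i=1}^D : w\in\R^D,\ \|w\|_1\leqslant\delta\sqrt D,\ \|z\|\leqslant1\big\}
\end{equation}
can be covered by $64^D$ closed Euclidean balls of radius $2\delta$.
\end{lemma}

\begin{proof}
Round the coordinates of $w$ toward zero to multiples of $\delta/\sqrt D$. This moves $w$ by at most $\delta$. The number of possible results is at most the number of $k\in\mathbb Z^D$ with $\|k\|_1\leqslant D$, which is at most $2^D\binom{2D}{D}\leqslant8^D$. The vectors $(\langle h_i,z\rangle)_i$ form an ellipsoid whose squared semi-axes sum to $\sum_i\|h_i\|^2\leqslant\delta^2D$. In the coordinates given by its principal axes, its points have $\ell_1$-norm at most $\delta\sqrt D$. So it too is covered by $8^D$ balls of radius $\delta$. Adding the two coverings proves the lemma.
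\end{proof}

For the rest of the paper, $\eta:=8^{-16}$.

\begin{lemma}\label{Avoid}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $D\geqslant(1+\eta)d$, and let $v_1,\dots,v_D\in A\oplus B$ satisfy
\begin{equation}\label{Independent}
\|v_i\|\leqslant\sqrt2,\qquad\dist\big(v_i,\spn\{v_1,\dots,v_{i-1}\}\big)\geqslant\tfrac18.
\end{equation}
Let $\mathcal C\subset\R^D$ be covered by $64^D$ closed balls of radius $2\delta$. Then there is a contraction $G\colon A\to B$ such that
$$\big(\langle v_i,(-G^*b,b)\rangle\big)_{i=1}^D\notin\mathcal C\quad\text{for every unit vector }b\in B.$$
\end{lemma}

\begin{proof}
Put $\kappa:=2(1+1/\eta)$ and $\ell:=\lceil(D-d)/2\rceil$. Both $\ell$ and $D-d-\ell+1$ are at least $(D-d)/2\geqslant D/\kappa$. Define $W\colon A\oplus B\to\R^D$ by $Wq:=(\langle v_i,q\rangle)_i$, and let $s_1\geqslant\dots\geqslant s_D$ be its singular values. By \eqref{Independent}, $\prod s_i\geqslant8^{-D}$ and $\sum s_i^2\leqslant2D$. Since $s\leqslant e^{s^2/2}$, we have $\prod_{i<d+\ell}s_i\leqslant e^D$. Therefore
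$$s_{d+\ell}^{\,D-d-\ell+1}\geqslant\prod_{i\geqslant d+\ell}s_i\geqslant(8e)^{-D},$$
and so $s_{d+\ell}\geqslant\sigma:=(8e)^{-\kappa}$. Thus there is a subspace $M\subset A\oplus B$ of dimension $d+\ell$ with $\|Wq\|\geqslant\sigma\|\pi_Mq\|$ for all $q$.

Take $A'$, $G_0$ and $J$ from Lemma~\ref{Linear}, so that $\dim A'=\ell$. Let $M_1$ be the orthogonal complement of $A'$ in $M$. The restriction $J\colon M_1\to B$ is bijective, and its inverse has norm at most $2$. Hence $\|\pi_{M_1}J^*b\|\geqslant\frac12\|b\|$, while $\pi_{A'}J^*b=0$. It follows that
$$\|W(J^*b-g)\|\geqslant\tfrac\sigma2\|(b,g)\|\quad\text{for all }(b,g)\in B\oplus A'.$$
Consequently the set
$$Z:=\{(b,g)\in B\oplus A' : \|b\|=1,\ W(J^*b-g)\in\mathcal C\}$$
is a union of at most $64^D$ nonempty sets of diameter at most $8\delta/\sigma$. Choose a point $(b_j,g_j)$ in each of them.

It suffices to find $\Gamma\in L(B,A')$ such that
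\begin{equation}\label{Gamma}
\|\Gamma\|\leqslant\tfrac12\quad\text{and}\quad\|\Gamma b_j-g_j\|>16\delta/\sigma\ \text{ for all }j.
\end{equation}
Indeed, no point $(b,\Gamma b)$ then lies in $Z$, and the contraction $G:=G_0+\Gamma^*\pi_{A'}$ satisfies $(-G^*b,b)=J^*b-\Gamma b$.

In orthonormal bases, let $\Gamma:=\mathcal G/(8\sqrt D)$, where $\mathcal G$ is an $\ell\times d$ matrix with independent standard Gaussian entries. We use the classical bound $\Ex\|\mathcal G\|\leqslant\sqrt\ell+\sqrt d$ \cite[Theorem~5.32]{Vershynin}. By Markov's inequality, the first condition in \eqref{Gamma} fails with probability at most $\frac12$. Each $\mathcal Gb_j$ is a standard Gaussian vector in $\R^\ell$. Its density is at most $(2\pi)^{-\ell/2}$, and a ball of radius $r$ has volume at most $(2\pi er^2/\ell)^{\ell/2}$. Since $D\leqslant\kappa\ell$, the second condition fails with probability at most
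$$64^D\Big(\frac{128\delta}{\sigma}\sqrt{\frac{eD}{\ell}}\Big)^\ell\leqslant\Big(64^\kappa\,\frac{128\delta\sqrt{e\kappa}}{\sigma}\Big)^\ell.$$
Choose $\delta$ so that the expression in the last parentheses equals $\frac14$. Then \eqref{Gamma} holds with positive probability.
\end{proof}

\section{Asymptotic cones}\label{Cones}

In this section we put the sufficient conditions of \cite{BM1} and \cite[Lemmas~3.4 and~3.5]{DP} in quantitative form. Let $X$ be a nonempty closed convex subset of a Hilbert space $H$. Its \emph{asymptotic cone} is the closed convex cone
$$C_\infty X:=\{v\in H : x+sv\in X\text{ for all }x\in X,\ s\geqslant0\}.$$

\begin{definition}
The set $X$ is \emph{asymptotically conical} if $\dist(x_j/\|x_j\|,C_\infty X)\to0$ whenever $x_j\in X$ and $\|x_j\|\to\infty$.
\end{definition}

Closed convex cones and bounded sets have this property. So does every $X$ when $\dim H<\infty$. Indeed, the unit sphere is then compact, and if $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to v$, then for all $x\in X$ and $s\geqslant0$,
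$$x+sv=\lim_{j\to\infty}\Big(\Big(1-\frac{s}{\|x_j\|}\Big)x+\frac{s}{\|x_j\|}x_j\Big)\in X.$$

For a closed convex cone $K\subset H$ and $S\in L(H,\R^m)$, set
$$\alpha_K(S):=\inf_{x\in K,\ \|x\|=1}\|Sx\|,\qquad\beta_K(S):=\min_{\|y\|=1}\dist(S^*y,K^\circ).$$
If $K=\{0\}$, then $\alpha_K\equiv+\infty$. Apart from this, both functions are positively homogeneous and $1$-Lipschitz. They are the restricted singular values which appear in Renegar's condition number; see \cite{Renegar} and \cite[Section~1.3]{AL}.

\begin{lemma}\label{NotClosed}
Let $S\in\cN(X)$. Then:
\begin{enumerate}[{\rm (i)}]
\item there are $x_j\in X$ such that $\|x_j\|\to\infty$ and $(Sx_j)$ is bounded;
\item there is a unit vector $y\in\R^m$ such that $\sup_{x\in X}\langle S^*y,x\rangle<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x_j\in X$ with $Sx_j\to w\notin S(X)$. A bounded subsequence of $(x_j)$ would have a weak cluster point $x\in X$, and then $Sx=w$. This proves (i). The convex set $S(X)$ is not all of $\R^m$, so it lies in a closed half-space. This proves (ii).
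\end{proof}

\begin{corollary}\label{Sufficient}
Let $X$ be asymptotically conical and let $K:=C_\infty X$. If $\alpha_K(S)>0$ or $\beta_K(S)>0$, then $S(X)$ is closed.
\end{corollary}

\begin{proof}
Suppose that $S\in\cN(X)$, and take $x_j$ and $y$ from Lemma~\ref{NotClosed}. There are $v_j\in K$ with $v_j-x_j/\|x_j\|\to0$. Then $\|v_j\|\to1$ and $Sv_j\to0$, so $\alpha_K(S)=0$. Since $X+K\subset X$, we also have $S^*y\in K^\circ$, so $\beta_K(S)=0$.
\end{proof}

\section{Blocking pairs}\label{Blocking}

We now show that $\alpha_K$ and $\beta_K$ cannot both be small on a whole ball. The argument repeatedly exchanges the domain and the target, so we state the problem symmetrically.

\begin{definition}\label{DefBlocking}
Let $U,V$ be Hilbert spaces and let $0<\eps\leqslant1$. Two sets $\cP,\cQ\subset U\oplus V$ form an \emph{$\eps$-blocking pair} if:
\begin{enumerate}[{\rm (a)}]
\item $\langle p,q\rangle\leqslant\eps^2$ for all $p\in\cP$ and $q\in\cQ$;
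\item for every $\Delta\in L(U,V)$ with $\|\Delta\|\leqslant2$, there are
$$(x,\Delta x+\xi)\in\cP\quad\text{and}\quad(-\Delta^*y+\zeta,y)\in\cQ$$
with $\|x\|=\|y\|=1$ and $\|\xi\|,\|\zeta\|\leqslant\eps$.
\end{enumerate}
\end{definition}

The definition is invariant under the \emph{exchange} which swaps $U$ with $V$ and $\cP$ with $\cQ$, and replaces $\Delta$ by $-\Delta^*$.

\begin{proposition}\label{Core}
There is an absolute constant $c_0\in(0,1)$ such that, if $\dim V=m<\infty$ and $U\oplus V$ contains an $\eps$-blocking pair, then $\eps>c_0m^{-1/4}$.
\end{proposition}

Until the end of the proof, fix an $\eps$-blocking pair $\cP,\cQ$. The next two lemmas make no assumption on the dimensions of $U$ and $V$. We will use the identity
\begin{equation}\label{Identity}
\big\langle(x,\Delta x+\xi),(-\Delta'^*y+\zeta,y)\big\rangle=\langle(\Delta-\Delta')x,y\rangle+\langle\xi,y\rangle+\langle x,\zeta\rangle.
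\end{equation}

\begin{lemma}\label{Balanced}
For every contraction $\Delta\colon U\to V$ there is a finitely valued random vector $p_\Delta=(x_\Delta,\Delta x_\Delta+\xi_\Delta)\in\cP$ such that
$$\|x_\Delta\|=1,\quad\|p_\Delta\|\leqslant4,\quad\|\Ex p_\Delta\|\leqslant16\eps,\quad\Pb(\|\xi_\Delta\|\leqslant16\eps)\geqslant\tfrac12.$$
There is also a finitely valued random vector $q_\Delta=(-\Delta^*y_\Delta+\zeta_\Delta,y_\Delta)\in\cQ$ such that $y_\Delta,q_\Delta,\zeta_\Delta$ satisfy the same four conditions.
\end{lemma}

\begin{proof}
By the exchange, it suffices to construct $p_\Delta$. Let
$$Z:=\{(x,\|\xi\|) : (x,\Delta x+\xi)\in\cP,\ \|x\|=1,\ \|\xi\|\leqslant2\}\subset U\times\R.$$
We claim that
\begin{equation}\label{Claim}
\inf_{(x,s)\in Z}\big(\langle f,x\rangle+s\big)\leqslant7\eps\quad\text{for every }f\in U\text{ with }\|f\|\leqslant1.
\end{equation}
Take $(-\Delta^*y+\zeta,y)\in\cQ$ as in Definition~\ref{DefBlocking}(b). Apply the same condition to the mapping $\Delta+\langle f,\cdot\rangle y$, whose norm is at most $2$. It gives $(x,\Delta x+\xi)\in\cP$ with
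$$\|x\|=1,\qquad\xi=\langle f,x\rangle y+\xi',\qquad\|\xi'\|\leqslant\eps.$$
In particular $\|\xi\|\leqslant2$. By condition (a) and \eqref{Identity},
$$\langle f,x\rangle+\langle\xi',y\rangle+\langle x,\zeta\rangle\leqslant\eps^2,$$
so $\langle f,x\rangle\leqslant3\eps$. Hence $\langle f,x\rangle+\|\xi\|\leqslant\langle f,x\rangle+|\langle f,x\rangle|+\eps\leqslant7\eps$, which proves \eqref{Claim}.

The convex hull of $Z$ meets the open convex set $O:=\{(u,s) : \|u\|+s<8\eps\}$. Otherwise some nonzero functional $\langle f,u\rangle+\tau s$ has infimum on $Z$ at least equal to its supremum on $O$. Finiteness of this supremum forces $\|f\|\leqslant\tau$, so we may take $\tau=1$. The supremum is then $8\eps$, contrary to \eqref{Claim}.

A point of the intersection gives a finitely valued random vector $p_\Delta\in\cP$ with $\|x_\Delta\|=1$, $\|\xi_\Delta\|\leqslant2$ and $\|\Ex x_\Delta\|+\Ex\|\xi_\Delta\|<8\eps$. Then $\|p_\Delta\|\leqslant\sqrt{10}$ and $\|\Ex p_\Delta\|\leqslant2\|\Ex x_\Delta\|+\Ex\|\xi_\Delta\|\leqslant16\eps$. The last condition follows from Markov's inequality.
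\end{proof}

Fix these random vectors once and for all. After an exchange we keep the same random vectors, with their roles swapped. The next definition describes a smaller family of contractions, together with subspaces on which $x_\Delta$ and $y_\Delta$ keep components of definite size.

\begin{definition}
Let $A\subset U$ and $B\subset V$ be closed subspaces, let $0<t\leqslant\frac12$, and let $\Delta_0\in L(U,V)$ satisfy $\|\Delta_0\|+t\leqslant1$. For a contraction $G\colon A\to B$, put $\Delta(G):=\Delta_0+tG\pi_A$. We call $(A,B,\Delta_0,t)$ a \emph{frame} if, for every such $G$, each of the events
\begin{align*}
\Omega_G&:=\{\|\xi_{\Delta(G)}\|\leqslant16\eps,\ \|\pi_Ax_{\Delta(G)}\|\geqslant t\},\\
\Omega'_G&:=\{\|\zeta_{\Delta(G)}\|\leqslant16\eps,\ \|\pi_By_{\Delta(G)}\|\geqslant t\}
\end{align*}
has probability at least $t$.
\end{definition}

By Lemma~\ref{Balanced}, $(U,V,0,\frac12)$ is a frame. Both subspaces of a frame are nonzero. The exchange turns a frame $(A,B,\Delta_0,t)$ into the frame $(B,A,-\Delta_0^*,t)$.

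\begin{lemma}\label{Reduction}
Let $c_1:=\delta/1100$, where $\delta$ is given by Lemma~\ref{Avoid}. Let $(A,B,\Delta_0,t)$ be a frame such that
\begin{equation}\label{Small}
d:=\dim B<\infty\quad\text{and}\quad\eps\,d^{1/4}\leqslant c_1t^4.
\end{equation}
Then there is a frame $(A',B,\Delta_0',t/8)$ with $\dim A'\leqslant\eta d$.
\end{lemma}

\begin{proof}
Let $D:=d+\lfloor\eta d\rfloor+1$, so that $(1+\eta)d\leqslant D\leqslant3d$. For a contraction $G\colon A\to B$, define on $\Omega_G$ the random vectors
$$u_G:=\frac{\pi_Ax_{\Delta(G)}}{\|\pi_Ax_{\Delta(G)}\|},\qquad v_G:=(u_G,Gu_G)\in A\oplus B.$$
We distinguish two cases. The first yields the required frame, and the second will prove impossible.

\subsubsection*{Case 1: the vectors $v_G$ concentrate near a subspace}
Suppose that there is a subspace $M\subset A\oplus B$ with $\dim M<D$ such that
\begin{equation}\label{Concentrate}
\Pb\big(\Omega_G\cap\{\dist(v_G,M)\leqslant\tfrac18\}\big)\geqslant t/2\quad\text{for every contraction }G.
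\end{equation}
Take $A'$, $G_0$ and $J$ from Lemma~\ref{Linear}. Then $\dim A'\leqslant\eta d$ and $\|J\|\leqslant\frac32$. Put $\Delta_0':=\Delta(G_0)$, so that $\|\Delta_0'\|+t/8\leqslant1$. For a contraction $G'\colon A'\to B$ we have
$$\Delta_0'+\tfrac t8G'\pi_{A'}=\Delta(G),\quad\text{where }G:=G_0+\tfrac18G'\pi_{A'}\text{ is a contraction}.$$
Note that $\|Jv_G\|=\|(G-G_0)u_G\|\leqslant\frac18$. On the event in \eqref{Concentrate}, the vector $v:=\pi_Mv_G$ is within $\frac18$ of $v_G$, and therefore
$$\dist(u_G,A')\leqslant\dist(v_G,A')\leqslant\tfrac18+2\|Jv\|\leqslant\tfrac18+2\big(\tfrac18+\tfrac3{16}\big)=\tfrac34.$$
On this event, then, $\|\pi_{A'}u_G\|\geqslant\frac14$ and $\|\pi_{A'}x_{\Delta(G)}\|\geqslant t/4$. This gives the first condition for $(A',B,\Delta_0',t/8)$ to be a frame. The second follows from $\Pb(\Omega'_G)\geqslant t$.

\subsubsection*{Case 2: there is no such subspace}
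We choose $p_1,\dots,p_D\in\cP$ and $v_1,\dots,v_D\in A\oplus B$ recursively. At step $i$, let $M_i:=\spn\{v_1,\dots,v_{i-1}\}$. Since \eqref{Concentrate} fails for $M_i$, there is a contraction $G_i$ for which the event
$$F_i:=\Omega_{G_i}\cap\{\dist(v_{G_i},M_i)>\tfrac18\}$$
has probability at least $t/2$. Let $a_i:=\Ex(p_{\Delta(G_i)}\mid F_i)$. There is an outcome in $F_i$ at which the value $p_i$ of $p_{\Delta(G_i)}$ satisfies
$$\Big\langle p_i-a_i,\sum_{j<i}(p_j-a_j)\Big\rangle\leqslant0.$$
(This is the greedy form of Maurey's sampling argument \cite{Pisier}.) Let $x_i,\xi_i,v_i$ be the values of $x_{\Delta(G_i)},\xi_{\Delta(G_i)},v_{G_i}$ at that outcome. The $v_i$ satisfy \eqref{Independent}. Since $\|p_i-a_i\|\leqslant8$, we also have
\begin{equation}\label{Maurey}
\Big\|\sum_{i=1}^D(p_i-a_i)\Big\|\leqslant8\sqrt D.
\end{equation}
Put
$$\lambda_i:=t\|\pi_Ax_i\|\geqslant t^2,\qquad h_i:=\frac{2}{t\lambda_i}(16\eps x_i,\xi_i)\in U\oplus V.$$
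By \eqref{Small}, $\|h_i\|\leqslant32\sqrt2\,\eps t^{-3}\leqslant\delta$. Let $\mathcal C$ be the corresponding set \eqref{SetC}. We will show that for every contraction $G\colon A\to B$ there is a unit vector $b\in B$ with
\begin{equation}\label{Hit}
\big(\langle v_i,(-G^*b,b)\rangle\big)_{i=1}^D\in\mathcal C.
\end{equation}
Since $\mathcal C$ does not depend on $G$, this contradicts Lemmas~\ref{Cover} and~\ref{Avoid}.

Fix $G$ and let $\bar q:=\Ex q_{\Delta(G)}$, so that $\|\bar q\|\leqslant16\eps$. The function $\varphi(p,q):=\eps^2-\langle p,q\rangle$ is affine in each variable and nonnegative on $\cP\times\cQ$. Hence $\varphi(\cdot,\bar q)\geqslant0$ on $\cP$, and
$$\varphi(a_i,\bar q)\leqslant\frac{\varphi(\Ex p_{\Delta(G_i)},\bar q)}{\Pb(F_i)}\leqslant\frac2t(\eps^2+256\eps^2)=\frac{514\eps^2}{t}.$$
Using \eqref{Maurey} and the bound $|\langle p,q\rangle|\leqslant\eps^2+\varphi(p,q)$ on $\cP\times\cQ$, we get
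$$\Ex\sum_{i=1}^D|\langle p_i,q_{\Delta(G)}\rangle|\leqslant D\eps^2+\sum_{i=1}^D\varphi(p_i,\bar q)\leqslant\frac{515\eps^2D}{t}+128\eps\sqrt D.$$
As $\Pb(\Omega'_G)\geqslant t$, the random vector $q_{\Delta(G)}$ takes a value $q=(-\Delta(G)^*y+\zeta,y)$ with $\|y\|=1$, $\|\zeta\|\leqslant16\eps$, $\mu:=\|\pi_By\|\geqslant t$ and
\begin{equation}\label{Lone}
\sum_{i=1}^D|\langle p_i,q\rangle|\leqslant\frac{515\eps^2D}{t^2}+\frac{128\eps\sqrt D}{t}.
\end{equation}
Let $b:=\pi_By/\mu$. Since $\Delta(G_i)-\Delta(G)=t(G_i-G)\pi_A$, identity \eqref{Identity} reads
$$\langle p_i,q\rangle=\lambda_i\mu\,\langle v_i,(-G^*b,b)\rangle+\langle\xi_i,y\rangle+\langle x_i,\zeta\rangle.$$
Equivalently, $\langle v_i,(-G^*b,b)\rangle=w_i+\langle h_i,z\rangle$, where
$$w_i:=\frac{\langle p_i,q\rangle}{\lambda_i\mu},\qquad z:=-\frac{t}{2\mu}\Big(\frac{\zeta}{16\eps},y\Big).$$
We have $\|z\|\leqslant1$. From $\lambda_i\mu\geqslant t^3$, \eqref{Lone}, \eqref{Small} and $D\leqslant3d$, we obtain
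$$\|w\|_1\leqslant\frac{515\eps^2D}{t^5}+\frac{128\eps\sqrt D}{t^4}\leqslant\big(515\sqrt3\,c_1^2+128c_1\big)\sqrt D\leqslant\delta\sqrt D.$$
This proves \eqref{Hit}, so Case 2 cannot occur.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Core}]
Let $c_0:=c_1/16$ and suppose that $\eps\leqslant c_0m^{-1/4}$. Then the frame $(U,V,0,\frac12)$ satisfies \eqref{Small}. Given any frame satisfying \eqref{Small}, apply Lemma~\ref{Reduction} and then the exchange. The result is a frame with parameter $t/8$ whose second subspace has dimension $d'$, where $1\leqslant d'\leqslant\eta d$. It again satisfies \eqref{Small}, because $\eta^{1/4}=8^{-4}$. Repeating this step produces an infinite strictly decreasing sequence of positive integers, which is absurd.
\end{proof}

\begin{corollary}\label{Margin}
Let $K$ be a closed convex cone in a Hilbert space $H$. For every $T\in L(H,\R^m)$ and $R>0$ there is $S\in L(H,\R^m)$ such that
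$$\|S-T\|\leqslant R\quad\text{and}\quad\max\{\alpha_K(S),\beta_K(S)\}\geqslant\tfrac12c_0m^{-1/4}R.$$
\end{corollary}

\begin{proof}
By homogeneity we may assume that $R=2$. Let $\eps:=c_0m^{-1/4}$, and suppose that $\alpha_K(T-\Delta)<\eps$ and $\beta_K(T-\Delta)<\eps$ whenever $\|\Delta\|\leqslant2$. Set
$$\cP:=\{(x,Tx) : x\in K\},\qquad\cQ:=\{(f-T^*y,y) : f\in K^\circ,\ y\in\R^m\}.$$
The inner product of two such elements is $\langle x,f\rangle\leqslant0$. Condition (b) of Definition~\ref{DefBlocking} holds with $\xi=(T-\Delta)x$ and $\zeta=f-(T-\Delta)^*y$, for suitable $x$, $y$ and $f$. Thus $\cP,\cQ$ form an $\eps$-blocking pair in $H\oplus\R^m$, contrary to Proposition~\ref{Core}.
\end{proof}

\begin{remark}
For a pointed cone $K\subset\R^n$ with interior points, $\max\{\alpha_K,\beta_K\}$ is Renegar's distance to ill-posedness \cite[Section~1.3]{AL}. So every homogeneous conic system with $m$ equations lies within distance $R$ of one whose distance to ill-posedness is at least $\frac12c_0m^{-1/4}R$.
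\end{remark}

\section{Proofs of the main results}\label{Proofs}

Throughout this section $c:=c_0/4$.

\begin{proof}[Proof of Theorems~\ref{Main} and~\ref{Hilbert}]
Theorem~\ref{Main} is trivial for $X=\emptyset$ and is otherwise a special case of Theorem~\ref{Hilbert}(i). So we prove Theorem~\ref{Hilbert}.

(i) Let $K:=C_\infty X$ and consider a ball $\Ball_R(T)$. By Corollary~\ref{Margin}, there is $S$ with $\|S-T\|\leqslant R/2$ and $\max\{\alpha_K(S),\beta_K(S)\}\geqslant r:=c\,m^{-1/4}R$. The ball $\Ball_r(S)$ lies in $\Ball_R(T)$, and $\max\{\alpha_K,\beta_K\}$ is positive on it by the Lipschitz property. By Corollary~\ref{Sufficient}, this ball misses $\cN(X)$. Being open, it also misses $\cE(X)$.

(ii) For an integer $k\geqslant1$, let $\cN_k$ be the set of all $S\in\cN(X)$ such that $\sup_{x\in X}\langle S^*y,x\rangle\leqslant k$ for some unit vector $y$. By Lemma~\ref{NotClosed}(ii), $\cN(X)=\bigcup_k\cN_k$.

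Suppose that every open ball of radius $c\,m^{-1/4}R$ inside some ball $\Ball_R(T)$ meets $\cN_k$. Put $r:=R/4$ and $\eps:=c_0m^{-1/4}$, so that this radius equals $\eps r$. Define
\begin{align*}
\cP&:=\big\{\|x\|^{-1}(x,r^{-1}Tx) : x\in X,\ \|x\|\geqslant k/(r\eps^2)\big\},\\
\cQ&:=\big\{(r^{-1}(f-T^*y),y) : y\in\R^m,\ f\in H,\ \textstyle\sup_{x\in X}\langle f,x\rangle\leqslant k\big\}.
\end{align*}
The inner product of two such elements is $\langle f,x\rangle/(r\|x\|)\leqslant\eps^2$.

Let $\|\Delta\|\leqslant2$. By assumption there is $S\in\cN_k$ with $\|T-r\Delta-S\|<\eps r$. Take $x_j$ from Lemma~\ref{NotClosed}(i) and let $u_j:=x_j/\|x_j\|$. Since $Su_j\to0$, for large $j$ we have
$$(u_j,r^{-1}Tu_j)\in\cP\quad\text{and}\quad\|r^{-1}Tu_j-\Delta u_j\|\leqslant\eps.$$
Next take $y$ from the definition of $\cN_k$. Then
$$(r^{-1}(S-T)^*y,y)\in\cQ\quad\text{and}\quad\|r^{-1}(S-T)^*y+\Delta^*y\|\leqslant\eps.$$
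So $\cP,\cQ$ form an $\eps$-blocking pair, contrary to Proposition~\ref{Core}. Hence each $\cN_k$ is uniformly $c\,m^{-1/4}$-porous.
\end{proof}

\begin{remark}\label{Cube}
The hypothesis in Theorem~\ref{Hilbert}(i) cannot be omitted. Let $X:=\{x\in\ell_2 : |x_i|\leqslant1\text{ for all }i\}$. Consider the mappings $T\colon\ell_2\to\R^m$ whose rows belong to $\ell_1$ and whose first row $f$ has infinite support. They are dense in $L(\ell_2,\R^m)$. For each of them $T(X)$ is bounded, and the first coordinate does not attain its supremum $\|f\|_1$ on $T(X)$. So $T(X)$ is not closed, and $\cE(X)=L(\ell_2,\R^m)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{Sharp}]
Let $N:=n-1\geqslant m^{3/2}$ and $\lambda:=m^{1/4}$. Choose conjugate exponents $s,s'\in(1,\infty)$ with $N^{1/s'}\leqslant2$, and set
$$K:=\{(x,\tau)\in\R^N\times\R : \|x\|_s\leqslant\lambda\tau\}.$$
Its polar is $K^\circ=\{(w,\theta) : \lambda\|w\|_{s'}\leqslant-\theta\}$. Write $\alpha,\beta$ for $\alpha_K,\beta_K$, and $e_1,\dots,e_n$ for the standard basis. Fix $T$ with $\|T\|\leqslant1$. We show in three steps that $\Ball_{3/\lambda}(T)$ meets $\cN(K)$.

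\subsubsection*{Step 1: $\alpha(T)<3/\lambda$ and $\beta(T)<3/\lambda$}
Since $\sum_i\|Te_i\|^2\leqslant m$, there is $i\leqslant N$ with $\|Te_i\|\leqslant\sqrt{m/N}\leqslant1/\lambda$. The vector $e_i+e_n/\lambda$ belongs to $K$ and has norm at least $1$. Hence $\alpha(T)\leqslant2/\lambda$.

Let $Y\subset(Te_n)^\perp$ be a subspace of dimension $m-1$. If $T^*$ is not injective on $Y$, then $\beta(T)=0$. Otherwise $T^*Y$ is an $(m-1)$-dimensional subspace of $\R^N\times\{0\}$. Let $(w,0)=T^*y$ be a vertex of its intersection with the cube $[-1,1]^n$. As is well known, at least $m-1$ coordinates of such a vertex equal $\pm1$. So $\|y\|\geqslant\|w\|\geqslant\sqrt{m-1}$. On the other hand, $\dist(T^*y,K^\circ)\leqslant\lambda\|w\|_{s'}\leqslant2\lambda$. Thus
$$\beta(T)\leqslant\frac{2\lambda}{\sqrt{m-1}}\leqslant\frac{2\sqrt2}{\lambda}<\frac3\lambda.$$

\subsubsection*{Step 2: some surjective $S\in\Ball_{3/\lambda}(T)$ has $\alpha(S)=\beta(S)=0$}
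Let $\mathcal M$ be the set of surjective mappings in this ball. It is connected, because the non-surjective mappings form an algebraic set of codimension $n-m+1\geqslant2$.

Take a unit vector $v\in K$ with $\|Tv\|<3/\lambda$. The mapping $T-\langle v,\cdot\rangle Tv$ lies in the ball and vanishes at $v$. Since $n-1\geqslant m$, surjective mappings are dense among those vanishing at $v$. So $\alpha$ has a zero in $\mathcal M$.

Similarly, take a unit vector $y$ and a nonzero $f\in K^\circ$ with $\|T^*y-f\|<3/\lambda$. The mapping $T+\langle f-T^*y,\cdot\rangle y$ lies in the ball, and its adjoint sends $y$ to $f$. In a suitable basis this condition prescribes one nonzero row, so surjective mappings are dense among those satisfying it. Hence $\beta$ has a zero in $\mathcal M$.

The open sets $\{\alpha>0\}$ and $\{\beta>0\}$ are disjoint. Indeed, if $\beta(S)>0$, then the convex cone $S(K)$ lies in no half-space, so it equals $\R^m$. Taking $v'\in K$ with $Sv'=-Se_n$, we obtain the nonzero vector $v'+e_n\in K\cap\ker S$. Neither of the two open sets contains $\mathcal M$, so by connectedness their union does not contain it either.

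\subsubsection*{Step 3: for this $S$, the set $S(K)$ is not closed}
There are a nonzero $v\in K\cap\ker S$ and a unit vector $y$ with $f:=S^*y\in K^\circ$. Here $f\neq0$ because $S$ is surjective, and $\langle f,v\rangle=0$. The equality case of H\"older's inequality gives
$$K\cap f^\perp=\R_+v,\qquad K^\circ\cap v^\perp=\R_+f.$$
The mapping $S^*$ is injective and its range lies in $v^\perp$. So the second equality shows that $(S(K))^\circ=\R_+y$. By the bipolar theorem, the closure of $S(K)$ is a half-space with boundary $y^\perp$. By the first equality, however,
$$S(K)\cap y^\perp=S(K\cap f^\perp)=\{0\}.$$
Since $m\geqslant2$, the set $S(K)$ is not closed.

Finally, $\cN(K)$ is nonempty and invariant under multiplication by positive numbers, so $0\in\cE(K)$. By the same invariance, every open ball of radius $3R/\lambda$ centered in $\Ball_R(0)$ meets $\cN(K)$. Therefore $\gamma(0,R,\cE(K))\leqslant3m^{-1/4}R$ for all $R>0$.
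\end{proof}

\begin{remark}
For $n>m$, the number $m^{-1/4}$ in Theorem~\ref{Main} can be replaced by $\min\{m,n-m\}^{-1/4}$, with a smaller absolute constant. To see this, run the proof of Corollary~\ref{Margin} with $\eps:=16^{-4}c_1(n-m)^{-1/4}$. For the frame $(\R^n,\R^m,0,\frac12)$, each $v_G$ lies within $32\eps\leqslant\frac18$ of the graph $M$ of $2T$, and $\dim M=n$. The construction in Case 1 of Lemma~\ref{Reduction} gives a frame with $\dim A'=n-m$ and parameter $\frac1{16}$. After the exchange it satisfies \eqref{Small}, and the descent in the proof of Proposition~\ref{Core} applies.

Thus some lower bound on $n-m$ is needed in Theorem~\ref{Sharp}. We have not determined the order of the best constant for each individual pair $(m,n)$ with $m<n<m^{3/2}+1$, nor have we tried to optimize $c$.
\end{remark}

\end{document}
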